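# Pricing and Optimal Exercise of American Perpetual Warrants by Bisection in the Markov-Modulated Geometric Random Walk Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A perpetual American option can be exercised at any date, so pricing it means finding the stock prices at which waiting no longer pays. Vanderbei, Pınar and Bozkaya found the critical price by linear programming duality for a stock with independent up and down moves. We let a Markov chain with $d$ regimes govern both the distribution of returns and the discount factor, which is at most $\alpha<1$. There are then up to $d$ coupled critical prices. We prove a comparison inequality that allows all of them to be located by bisection. Accuracy $\varepsilon$ in the ratios of the strike to the critical prices takes at most $1+d\log_2(16/((1-\alpha)^2\varepsilon))$ rounds of first-passage calculations, whatever the return distributions. For the call this requires finite mean returns and a spectral radius below one. For irreducible regime chains, that condition is necessary and sufficient for the value to be finite and attained. The put needs no such condition. For lattice walks with bounded steps and rational data, we obtain values and critical prices in time polynomial in the input length and $\log(1/\varepsilon)$. The same follows for the value of the perpetual put in the regime-switching Black–Scholes model with rational data and positive interest rates and volatilities.

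## 1 Introduction

Perpetual American options are among the few early-exercise contracts whose prices can be written down. When returns are independent, the exercise rule is described by one number. In this paper we study returns that depend on a regime, so that each regime has its own critical price and each critical price depends on all the others.

Building on [18], Vanderbei, Pınar and Bozkaya [19] considered a stock that is multiplied in each period by $\varphi>1$ with probability $p$ and by $\varphi^{-1}$ with probability $q=1-p$. The discount factor is $\alpha$. Their Theorem 4.1 gives the value and the critical level of the call, assuming that $\varphi$ is below the larger root $\xi_-$ of $\alpha p\xi^2-\xi+\alpha q=0$, that the strike lies on the lattice, and that a further inequality holds. General independent returns are covered by Darling, Liggett and Taylor [9], and Lévy processes by Mordecki [16]. Lin and Yao [15] and Christensen and Irle [7] extended the threshold solution to increasing log-concave pay-offs.

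Less is known for dependent returns. Allaart [1] solved the call for the correlated random walk, whose two regimes record the direction of the last move, and found that one threshold may be infinite. In continuous time, two-regime problems were solved by Guo and Zhang [11] and by Egami and Kevkhishvili [10]. For any number of regimes, Jobert and Rogers [13] price a given threshold rule and optimize the thresholds numerically. Jiang and Pistorius [12] allow phase-type jumps and show that the optimal thresholds satisfy a system of smooth-fit equations. Boyarchenko and Levendorskii [5] use an iteration based on Wiener–Hopf factorization. We know of no earlier method for these problems with a proved cost that is polynomial in both the number of regimes and the number of digits, of the data as well as of the answer.

Our main result, Theorem 4.2, gives such a method for lattice walks with bounded steps and rational data. It rests on an inverse problem. Every vector of trial thresholds is exactly optimal for a modified warrant, in which the number of shares delivered depends on the regime. We show that in the regime where this number is farthest from one, it reveals whether the trial threshold is too high or too low, however wrong the other thresholds are. One of $d$ brackets can therefore be halved in every round. Along the way, Theorem 4.1 extends the theorem of [19] to $d$ regimes and arbitrary return distributions with finite means. It also identifies, through a finite linear program, the regimes in which the call is never exercised.

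Several tools are borrowed. Writing a value function as an expected maximum goes back to [9, 16], and was developed in general by Bank and El Karoui [2], Bank and Föllmer [3], and Christensen, Salminen and Ta [8]. Lemma 4.1 is an instance of that method. Inequality (7) is a form of the Gittins-index characterization found in [2], and ladder times are used to find a single threshold in [7, 15]. Appendix A uses cyclic reduction, as do Latouche and Ramaswami [14] and Bini and Meini [4]. The new step is the comparison inequality of Lemma 4.4, together with the bisection built on it.

We make three assumptions throughout:

1. The distribution of the next return and the next regime depends only on the current regime, which is observed.
2. Discounting is strict in every regime.
3. The option has no expiration date.

Section 2 recalls the facts we need about optimal stopping, and Section 3 describes the model. We solve the call in Section 4 and give examples in Section 5. Section 6 treats the put and its continuous-time counterpart.

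## 2 Background

It is convenient to represent discounting by killing. Let $Q$ be a substochastic kernel on a state space $E$. Let $Z_n$ be the corresponding Markov chain and $\zeta\ge1$ the time at which it is killed, so that $Z_n\in E$ exactly for $n<\zeta$. A first entrance time is infinite if the entrance does not occur before $\zeta$.

**Definition 2.1.** The *value function* of a measurable pay-off $f\ge0$ is
$$v(z)=\sup_\tau\mathbb E_z[f(Z_\tau);\ \tau<\zeta],$$
where $\tau$ ranges over all stopping times.

**Definition 2.2.** A measurable function $u\ge0$ is *excessive* if $u\ge Qu$.

**Theorem 2.1.** *If $u$ is excessive and $u\ge f$, then $u\ge v$.*

*Proof.* Apply optional stopping to the nonnegative supermartingale $u(Z_n)1_{\{n<\zeta\}}$. □

Running times are counted in bit operations, with rational numbers written in binary. We use two standard facts. Rational linear systems and linear programs can be solved exactly in polynomial time, with solutions of polynomial length [17]. Logarithms and exponentials can be evaluated to $n$ digits in time polynomial in $n$ [6].

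## 3 A Markov-Modulated Geometric Random Walk Model for the Stock Price Process

Let $E=(0,\infty)\times\{1,\dots,d\}$ and $Z_n=(X_n,J_n)$, where $X_n$ is the stock price and $J_n$ is the regime. The model is given by measures $Q_{ik}$ on $(0,\infty)$ satisfying
$$\alpha_i=\sum_kQ_{ik}((0,\infty)),\qquad \alpha=\max_i\alpha_i<1.$$
From $(x,i)$ the chain moves to $(xy,k)$ with probability $Q_{ik}(dy)$, and it is killed with probability $1-\alpha_i$. Thus $\alpha_i$ is the discount factor in regime $i$, and
$$Qu(x,i)=\sum_k\int u(xy,k)\,Q_{ik}(dy).$$
The matrix of discounted mean returns is $A_{ik}=\int y\,Q_{ik}(dy)$. When its entries are finite, $\rho$ denotes its spectral radius. The strike is $S>0$.

We speak of a *rational lattice model* if every $Q_{ik}$ is carried by $\{\varphi^s:s=-m,\dots,m\}$, where $m\ge1$, and if $\varphi>1$, $S$ and all the masses $Q_{ik}(\{\varphi^s\})$ are rational. The input then consists of $\varphi$, $S$ and the table of these $(2m+1)d^2$ masses. The walk of [19] has $d=m=1$.

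## 4 Pricing and Optimal Exercise Under the Modulated Walk

In this section $f(x,i)=(x-S)_+$ and the entries of $A$ are finite. Until Theorem 4.1 we assume $\rho<1$. Then $r=(I-A)^{-1}\mathbf 1\ge\mathbf 1$, and
$$\mathbb E_{x,i}\sum_{n<\zeta}X_n=r_ix.\tag{1}$$

The unweighted objective used in [19] is infinite at every feasible point, so we introduce weights. Let $\mu$ be a finite measure on $E$ with $\int x\,d\mu<\infty$. The pricing problem, over functions $u$, and its dual, over measures $y$ and $z$, are
$$\text{(P)}\qquad\min\int u\,d\mu\quad\text{subject to}\quad u\ge f,\quad u\ge Qu,$$
$$\text{(D)}\qquad\max\int f\,dy\quad\text{subject to}\quad y+z=\mu+zQ,\quad y,z\ge0,\quad\int x\,dz<\infty .$$

We shall also need a program in only $d$ variables:
$$\min\sum_iu_i\quad\text{subject to}\quad u\ge\mathbf 1,\quad u\ge Au.\tag{2}$$
Since $Ar=r-\mathbf 1$, the monotone map $u\mapsto\max(\mathbf 1,Au)$ is a contraction in the norm $\max_i|u_i|/r_i$. Iterating it from a feasible point shows that its unique fixed point $h$ lies below that point. Hence $h$ solves (2). Put
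$$\theta=h-Ah\ge0,\qquad\mathcal I=\{i:\theta_i>0\}.$$
The set $\mathcal I$ is nonempty because $\rho<1$. For $i\in\mathcal I$ we have $h_i=1$ and $\theta_i\le1$. The function $h_ix$ is excessive, so Theorem 2.1 gives
$$\mathbb E_{x,i}[X_\tau;\ \tau<\zeta]\le h_ix\qquad\text{for every stopping time }\tau.\tag{3}$$

We now construct candidate solutions. For $c\in[0,\infty)^d$ define
$$M_c=\max_{0\le n<\zeta}c_{J_n}X_n,\qquad F_i(c)=\mathbb E_{1,i}M_c,\qquad v_c(x,i)=\mathbb E_{x,i}(M_c-S)_+,$$
$$\tau_c=\inf\{n\ge0:c_{J_n}X_n\ge S\}.$$
The rule $\tau_c$ uses the threshold $S/c_i$ in regime $i$. By (1) these expectations are finite, and
$$|F_i(c)-F_i(c')|\le r_i\|c-c'\|_\infty,\qquad|v_c(x,i)-v_{c'}(x,i)|\le r_ix\|c-c'\|_\infty.\tag{4}$$

The first lemma shows that $\tau_c$ is optimal for a warrant that delivers $F_i(c)$ shares in regime $i$.

**Lemma 4.1.** *Let $w=F(c)$.*

(a) *$v_c\ge Qv_c$, with equality at $(x,i)$ if $c_ix<S$.*

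(b) *$v_c(x,i)\ge w_ix-S$, with equality if and only if $c_ix\ge S$.*

(c) *$v_c(x,i)=\mathbb E_{x,i}[w_{J_{\tau_c}}X_{\tau_c}-S;\ \tau_c<\zeta]$.*

*Consequently $v_c$ is the value function of the pay-off $(w_ix-S)_+$, and $\tau_c$ attains it.*

*Proof.* Let $M'=\max_{1\le n<\zeta}c_{J_n}X_n$, with $M'=0$ if $\zeta=1$. Then $M_c=\max(c_ix,M')$ and $Qv_c(x,i)=\mathbb E_{x,i}(M'-S)_+$. This gives (a).

Next,
$$v_c(x,i)=w_ix-S+\mathbb E_{x,i}(S-M_c)_+.$$
We have $M_c\ge c_ix$, with equality on the event $\{\zeta=1\}$, which has positive probability. So the last term vanishes exactly when $c_ix\ge S$. This gives (b).

On $\{\tau_c\ge\zeta\}$ we have $M_c<S$. On $\{\tau_c<\zeta\}$ we have $M_c=\max_{\tau_c\le n<\zeta}c_{J_n}X_n\ge S$. The strong Markov property gives (c), and the last assertion follows from Theorem 2.1. □

Our warrant delivers one share. We therefore want $F_i(c)\ge1$ in every regime, with equality wherever exercise can occur:
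$$c\ge0,\qquad F(c)\ge\mathbf 1,\qquad c_i\,(F_i(c)-1)=0\quad(1\le i\le d).\tag{5}$$

**Lemma 4.2.** *System (5) has a solution. Every solution $c^*$ satisfies $F(c^*)=h$ and*
$$\theta_i\le c_i^*\le\frac{\theta_i}{1-\alpha}\qquad(1\le i\le d).\tag{6}$$

*Proof.* Since $F_i(c)\ge c_i$, the continuous map $c\mapsto(c+\mathbf 1-F(c))_+$ sends $[0,1]^d$ into itself. By Brouwer's theorem it has a fixed point, and a fixed point solves (5).

Start the chain at $(1,i)$ and let $M'$ be as above. Then $0\le M_c-M'\le c_i$, with $M_c-M'=c_i$ on $\{\zeta=1\}$. Also $\mathbb E_{1,i}M'=(AF(c))_i$. Hence
$$(1-\alpha)c_i\le F_i(c)-(AF(c))_i\le c_i.$$
For a solution $c^*$, this and (5) give $F(c^*)=\max(\mathbf 1,AF(c^*))$. Thus $F(c^*)=h$, and the last display becomes (6). □

Call $c$ *admissible* if $c_i>0$ for $i\in\mathcal I$ and $c_i=0$ otherwise. By (6), every solution of (5) is admissible.

We next express $F$ through first-passage quantities. For the chain started at $(1,i)$ and a stopping time $\tau\ge1$, put
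$$\kappa_i(\tau)=\mathbb P_{1,i}(\tau\ge\zeta)\ge1-\alpha,\qquad H_{ik}(\tau)=\mathbb E_{1,i}[X_\tau;\ \tau<\zeta,\ J_\tau=k].$$
The *ladder time* of $c$ is $T_c=\inf\{n\ge1:c_{J_n}X_n\ge c_{J_0}X_0\}$. If $c$ is admissible and $i\in\mathcal I$, then $H_{ik}(T_c)=0$ for $k\notin\mathcal I$.

**Lemma 4.3.** *Let $c$ be admissible and $i\in\mathcal I$. For every stopping time $\tau\ge1$,*
$$F_i(c)-\sum_kH_{ik}(\tau)F_k(c)\ge c_i\kappa_i(\tau),\tag{7}$$
*with equality for $\tau=T_c$. With all indices restricted to $\mathcal I$,*
$$F(c)=(I-H(T_c))^{-1}\operatorname{diag}(\kappa(T_c))\,c,\tag{8}$$
*and $\|(I-H(T_c))^{-1}\|_\infty\le\max_kr_k$.*

*Proof.* On $\{\tau\ge\zeta\}$ we have $M_c\ge c_i$. On $\{\tau<\zeta\}$ we have $M_c\ge\max_{\tau\le n<\zeta}c_{J_n}X_n$. Both are equalities when $\tau=T_c$. Taking expectations proves (7).

Write $H=H(T_c)$. Keeping only the terms $n=0$ and $n\ge T_c$ in (1) gives $r\ge\mathbf 1+Hr$ on $\mathcal I$. Hence $\sum_{n\ge0}H^n\mathbf 1\le r$. This proves that $I-H$ is invertible with the stated bound, and (8) follows from the equality case of (7). □

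The following comparison is the central step of the paper.

**Lemma 4.4.** *Let $c^*$ solve (5), let $c$ be admissible, and put $w=F(c)$. Let $\overline w$ and $\underline w$ be the largest and the smallest of the $w_k$ with $k\in\mathcal I$. Then, for every $i\in\mathcal I$,*
$$-\frac{\overline w-w_i}{1-\alpha}\ \le\ c_i-w_ic_i^*\ \le\ \frac{w_i-\underline w}{1-\alpha}.\tag{9}$$
*In particular, (5) has only one solution.*

*Proof.* For a given $\tau$ write $\kappa=\kappa_i(\tau)$, $H_k=H_{ik}(\tau)$ and $\bar H=\sum_kH_k$. Both $T_c$ and $T_{c^*}$ stop only in regimes $k\in\mathcal I$, where $F_k(c^*)=1$.

First take $\tau=T_c$. The equality in (7) for $c$ and the inequality for $c^*$ give
$$c_i\kappa\ge w_i-\sum_kH_kw_k,\qquad1-\bar H\ge c_i^*\kappa.\tag{10}$$
Thus $\bar H\le1$, and
$$c_i\kappa\ge w_i(1-\bar H)-(\overline w-w_i)\bar H\ge w_ic_i^*\kappa-(\overline w-w_i).$$

Next take $\tau=T_{c^*}$. The inequality in (7) for $c$ and the equality for $c^*$ give (10) with both inequalities reversed. Since $0<\underline w\le w_i$,
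$$c_i\kappa\le\underline w(1-\bar H)+(w_i-\underline w)\le w_ic_i^*\kappa+(w_i-\underline w).$$

Dividing each estimate by its $\kappa\ge1-\alpha$ proves (9). If $c$ also solves (5), then $w=\mathbf 1$ on $\mathcal I$, and (9) gives $c=c^*$. □

If $w_i=\overline w>1$, then (9) forces $c_i>c_i^*$. If $w_i=\underline w<1$, it forces $c_i<c_i^*$. This suggests the following procedure, which we state with an allowance for errors in evaluating $F$.

**Bisection.** Given $\varepsilon\in(0,1)$, put
$$\delta=\frac{(1-\alpha)\varepsilon}{4},\qquad\eta=\frac{(1-\alpha)\delta}{4}\min_{i\in\mathcal I}\theta_i.$$
Give each $i\in\mathcal I$ the bracket $[\theta_i,\theta_i/(1-\alpha)]$, and repeat the following round.

1. Let $c_i$ be the midpoint of its bracket for $i\in\mathcal I$, and let $c_i=0$ otherwise.
2. Compute $\tilde w_i$ with $|\tilde w_i-F_i(c)|\le\eta$ for all $i\in\mathcal I$.
3. Choose $i\in\mathcal I$ maximizing $|\tilde w_i-1|$. If this maximum is at most $\delta$, stop and return $c$.
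4. Replace the bracket of $i$ by its lower half if $\tilde w_i>1$, and by its upper half otherwise.

**Lemma 4.5.** *The bisection stops after at most*
$$1+d\log_2\frac{16}{(1-\alpha)^2\varepsilon}\tag{11}$$
*rounds. The returned vector satisfies $\|c-c^*\|_\infty\le\varepsilon$, and $|F_i(c)-1|\le\varepsilon/2$ for $i\in\mathcal I$.*

*Proof.* By (6) the initial brackets contain $c^*$. Consider a round in which the procedure does not stop. Let $w=F(c)$ and let $i$ be the chosen index.

Suppose that $\tilde w_i>1+\delta$. Then $\tilde w_i$ is the largest entry of $\tilde w$, so $\overline w-w_i\le2\eta$. We have $\eta\le\delta/4$ and $2\eta/(1-\alpha)\le\delta c_i^*/2$. Therefore (9) gives
$$c_i\ge(1+\delta-\eta)c_i^*-\frac{2\eta}{1-\alpha}\ge\Big(1+\frac\delta4\Big)c_i^*.$$
If instead $\tilde w_i<1-\delta$, then $w_i-\underline w\le2\eta$, and
$$c_i\le(1-\delta+\eta)c_i^*+\frac{2\eta}{1-\alpha}\le\Big(1-\frac\delta4\Big)c_i^*.$$
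In both cases the retained half contains $c_i^*$, and $|c_i-c_i^*|\ge\delta\theta_i/4$.

If this is the $n$th halving of the bracket of $i$, then also $|c_i-c_i^*|\le2^{-n}\theta_i/(1-\alpha)$. Hence $2^n\le4/((1-\alpha)\delta)$. This bounds the number of halvings of each bracket, and (11) follows.

On termination, $|w_i-1|\le5\delta/4\le\varepsilon/2$ for $i\in\mathcal I$. Since $c_i^*\le1/(1-\alpha)$, inequality (9) gives
$$|c_i-c_i^*|\le|w_i-1|\,c_i^*+\frac{\overline w-\underline w}{1-\alpha}\le\frac{15\delta}{4(1-\alpha)}\le\varepsilon.\qquad\square$$

It remains to carry out step 2 on a lattice.

**Lemma 4.6.** *In a rational lattice model with $\rho<1$, let $c$ be admissible and rational, and let $x>0$ be rational. The numbers $F_i(c)$ for $i\in\mathcal I$, and $v_c(x,i)$ for all $i$, can be computed within $2^{-n}$ in time polynomial in $n$ and the length of the data.*

*Proof.* Let integers $t_k$, $k\in\mathcal I$, be given in binary. Let $\tau$ be the entrance time of
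$$D_t=\{(\varphi^j,k):k\in\mathcal I,\ j\ge t_k\}.$$
For $j\in\mathbb Z$ and $k\in\mathcal I$ put
$$u^0(j,l)=\mathbb P_{\varphi^j,l}(\tau<\zeta),\qquad u^k(j,l)=\frac{\mathbb E_{\varphi^j,l}[X_\tau;\ \tau<\zeta,\ J_\tau=k]}{\varphi^jr_l}.$$
These functions take values in $[0,1]$, by (1). On $D_t$ they equal $1$ and $1_{\{l=k\}}/r_k$ respectively. Off $D_t$ each is a linear combination of its own values at the points $(j+s,l')$. The coefficients are
$$Q_{ll'}(\{\varphi^s\})\quad\text{for }u^0,\qquad Q_{ll'}(\{\varphi^s\})\,\varphi^sr_{l'}/r_l\quad\text{for }u^k,$$
and they sum to $\alpha_l$ and $1-1/r_l$ respectively.

Grouping $m$ consecutive levels into one gives systems of the form treated in Lemma A.1, with blocks of order $md$ and at most $2d$ change points. The vector $r$ has polynomial length. Hence values of $u^0$ and $u^k$ can be computed to any prescribed number of digits in polynomial time.

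Since $F$ is homogeneous and $v_c(x,i)=S\,\mathbb E_{1,i}(M_{xc/S}-1)_+$, we may assume $x=S=1$. By (4), we may also replace $c_k$, for $k\in\mathcal I$, by $\varphi^{\lambda_k}$, where $\lambda_k$ is a rational approximation of $\log_\varphi c_k$ of polynomial length.

Start the chain at $(1,i)$. Then $T_c$ is the first time $n\ge1$ spent in $D_t$, where $t_k=\lceil\lambda_i-\lambda_k\rceil$. Conditioning on the first step gives $\kappa_i(T_c)$ and $H_{ik}(T_c)$ from the values of $u^0$ and $u^k$ at the levels $|j|\le m$. Formula (8) now gives $F(c)$ on $\mathcal I$. The bound on the inverse in Lemma 4.3 shows that only polynomially many extra digits are needed.

Finally, $\tau_c$ is the entrance time of $D_t$ with $t_k=\lceil-\lambda_k\rceil$. For this $t$, Lemma 4.1(c) reads
$$v_c(1,i)=r_i\sum_{k\in\mathcal I}F_k(c)\,u^k(0,i)-u^0(0,i).\qquad\square$$

We can now describe the solution.

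**Theorem 4.1.** *Consider the call in the model of Section 3, and let the entries of $A$ be finite.*

(a) *If $\rho<1$, then (5) has a unique solution $c^*$. The value function is $v=v_{c^*}$, and $\tau_{c^*}$ is optimal. We have $v(x,i)=x-S$ if and only if $i\in\mathcal I$ and $x\ge b_i$, where*
$$b_i=\frac S{c_i^*}=\frac{S\,\kappa_i(T_{c^*})}{1-\sum_kH_{ik}(T_{c^*})}.\tag{12}$$
*The function $v$ solves* (P)*, the maximum in* (D) *is attained, and the two optimal values are finite and equal.*

(b) *If $A$ is irreducible and $\rho=1$, then $v(x,i)=e_ix$, where $e$ is the positive eigenvector of $A$ with $\min_ie_i=1$. No stopping time attains this value.*

(c) *If $A$ is irreducible and $\rho>1$, then $v\equiv\infty$.*

*Proof.* (a) Lemmas 4.2 and 4.4 give existence and uniqueness. By Lemma 4.1, $v_{c^*}$ is excessive and $v_{c^*}(x,i)\ge(h_ix-S)_+\ge f(x,i)$. The rule $\tau^*=\tau_{c^*}$ stops only in $\mathcal I$, where $h_i=1$, so it earns $v_{c^*}$ by Lemma 4.1(c). Theorem 2.1 gives $v=v_{c^*}$. The description of the exercise region follows from Lemma 4.1(b), and (12) is the equality case of (7).

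By Theorem 2.1, $v$ lies below every feasible point of (P). Since $v(x,i)\le h_ix$, every feasible pair for (D) satisfies
$$\int v\,d\mu-\int f\,dy=\int(v-f)\,dy+\int(v-Qv)\,dz\ge0,$$
and all these integrals are finite. Define
$$y^*(B)=\int\mathbb P_{x,i}(\tau^*<\zeta,\ Z_{\tau^*}\in B)\,d\mu,\qquad z^*(B)=\int\mathbb E_{x,i}\sum_{n<\tau^*\wedge\zeta}1_B(Z_n)\,d\mu.$$
Counting visits up to and including $\tau^*$ gives $y^*+z^*=\mu+z^*Q$, and (1) gives $\int x\,dz^*<\infty$. The measure $y^*$ is carried by $\{c_i^*x\ge S\}$, where $v=f$. The measure $z^*$ is carried by the complement, where $v=Qv$. So complementary slackness holds and the gap is zero.

(b) The function $e_ix$ is excessive, so $\mathbb E_{x,i}[X_\tau;\tau<\zeta]\le e_ix$ for every $\tau$. Because $(x-S)_+<x$, every rule earns strictly less than $e_ix$.

Let $\tau_n$ be the first time $t\ge n$ with $e_{J_t}=1$. Summing over regime paths shows that $\mathbb E_{x,i}[X_{\tau_n};\tau_n<\zeta]$ equals $e_ix$ times the probability that $\tau_n$ is finite for the chain with transition matrix $A_{ik}e_k/e_i$. This matrix is stochastic and irreducible, so the probability is one. Since $\mathbb P_{x,i}(\tau_n<\zeta)\le\alpha^n$, the rule $\tau_n$ earns at least $e_ix-S\alpha^n$. Let $n\to\infty$.

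(c) Stopping at time $n$ earns at least $x(A^n\mathbf 1)_i-S$. This tends to infinity by the Perron–Frobenius theorem. □

Our main result says that this solution can be found efficiently.

**Theorem 4.2.** *Consider the call, let the entries of $A$ be finite with $\rho<1$, and let $\varepsilon\in(0,1)$.*

(a) *For arbitrary return distributions, the bisection uses at most (11) evaluations of $F$, each to accuracy $\eta$. It returns $c$ with $\|c-c^*\|_\infty\le\varepsilon$. From every state $(x,i)$, the rule $\tau_c$ earns at least $v(x,i)-\varepsilon h_ix$.*

(b) *In a rational lattice model, the condition $\rho<1$ can be checked and the set $\mathcal I$ found exactly in polynomial time. All the critical prices $b_i$, $i\in\mathcal I$, and the value $v(x,i)$ at a given rational $x$, can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

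*Proof.* (a) In view of Lemma 4.5, only the last assertion needs proof. Let $w=F(c)$. Both $\tau_c$ and $\tau_{c^*}$ stop only in regimes where $|w_k-1|\le\varepsilon/2$. Hence (3) and Lemma 4.1 give
$$
\begin{aligned}
v(x,i)&\le\mathbb E_{x,i}[w_{J_{\tau_{c^*}}}X_{\tau_{c^*}}-S;\ \tau_{c^*}<\zeta]+\tfrac\varepsilon2h_ix\\
&\le v_c(x,i)+\tfrac\varepsilon2h_ix\\
&\le\mathbb E_{x,i}[X_{\tau_c}-S;\ \tau_c<\zeta]+\varepsilon h_ix.
\end{aligned}
$$

(b) We have $\rho<1$ if and only if $I-A$ is invertible and $(I-A)^{-1}\mathbf 1$ is positive. Solving (2) gives $h$, $\theta$ and $\mathcal I$ exactly, with $h$ and $\theta$ of polynomial length.

Run the bisection with accuracy $\varepsilon'=2^{-n}$. The number of rounds, the length of each midpoint and $\log(1/\eta)$ are all polynomial in $n$ and the input length. By Lemma 4.6, so is the total time. For $i\in\mathcal I$ both $c_i$ and $c_i^*$ are at least $\theta_i$, so $|S/c_i-b_i|\le S\varepsilon'/\theta_i^2$. For every $i$, (4) gives $|v_c(x,i)-v(x,i)|\le r_ix\varepsilon'$. A polynomially large $n$ and one more use of Lemma 4.6 therefore suffice. □

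Let us recover the theorem of [19]. In that model $d=1$, and $\rho=\alpha(p\varphi+q/\varphi)$ is less than one exactly when $\varphi<\xi_-$. The killed walk rises by $n$ levels with probability $\xi_-^{-n}$. Hence $F(c)=c(\xi_--1)/(\xi_--\varphi)$, and
$$b=S\,\frac{\xi_--1}{\xi_--\varphi}.$$
The condition $x\ge b$ is the same as $\varphi x-S\le\xi_-(x-S)$, which is the ratio test of [19]. The strike need not lie on the lattice. Moreover, (6) gives $b\ge S(1-\alpha)/(1-\rho)$, so the additional inequality in Lemma 4.2 of [19] always holds.

The same formula shows why a search through the levels cannot prove Theorem 4.2(b). Take $p=1/2$ and $\varphi=1+2^{-L}$, and choose $\alpha$ so that $\xi_-=\varphi^2$. The input has length $O(L)$. Yet $b$ is close to $2S$, so the number of levels between $S$ and $b$ is of order $2^L$.

## 5 Numerical Illustrations

We illustrate Theorem 4.1 on the correlated random walk, for which the call was solved by Allaart [1]. As in [19], let $\alpha=0.999$, $\varphi=1.01$ and $S=12$. The stock repeats its last move with probability $p$ and reverses it with probability $q=1-p$. Regime 1 follows an up move and regime 2 follows a down move. Thus
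$$A=\alpha\begin{pmatrix}p\varphi&q/\varphi\\ q\varphi&p/\varphi\end{pmatrix}.$$
For $p=1/2$ the moves are independent, and the formula for $b$ above applies.

Let $s$ be the smaller root of $s=\alpha^2(p+qs)(q+ps)$. Conditioning on the first step shows that the killed walk, started in regime 2, rises one level with probability $g=\alpha(q+ps)$.

Suppose that $c_2>\varphi c_1$. Put $n=\lceil\log_\varphi(c_2/c_1)\rceil-1$, with $n=\infty$ if $c_1=0$. From regime 1 the ladder time equals one. From regime 2 the walk must rise one level, and then either turn down or rise $n$ more levels. With $\Pi(z)=\alpha q(1-z^n)/(1-z)$, equations (12) become
$$c_1=\frac{1-\alpha p\varphi-\alpha q/\varphi}{1-\alpha}\quad(\text{if }1\in\mathcal I),\qquad
c_2=\frac{1-g\,[\Pi(\alpha p\varphi)+\varphi(\alpha p\varphi)^n]}{1-g\,[\Pi(\alpha p)+(\alpha p)^n]}.$$
By (8) and (9), an admissible solution of these equations is $c^*$. The resulting critical prices are shown below. In every case $\rho<1$.

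| $p$ | $\mathcal I$ | after an up move | after a down move |
|---|---|---|---|
| 0.50 | $\{1,2\}$ | 15.36 | 15.36 |
| 0.52 | $\{1,2\}$ | 21.70 | 15.37 |
| 0.60 | $\{2\}$ | never exercise | 16.16 |
| 0.90 | $\{2\}$ | never exercise | 32.55 |

In the long run half of the moves are upward, for each of these values of $p$. Nevertheless, raising $p$ from 0.50 to 0.52 raises one critical price by about 40 percent.

## 6 The Case of the American Perpetual Put

Now let $f(x,i)=(S-x)_+$. No condition on $A$ is needed.

### 6.1 Determining the Critical Thresholds

For $c\in(0,\infty)^d$ we redefine
$$M_c=\min_{0\le n<\zeta}c_{J_n}X_n,\qquad F_i(c)=\mathbb E_{1,i}M_c,\qquad v_c(x,i)=\mathbb E_{x,i}(S-M_c)_+,$$
$$\tau_c=\inf\{n\ge0:c_{J_n}X_n\le S\},\qquad T_c=\inf\{n\ge1:c_{J_n}X_n\le c_{J_0}X_0\}.$$
In the bisection we take $\mathcal I=\{1,\dots,d\}$ and $\theta=\mathbf 1$.

**Theorem 6.1.** *Consider the put in the model of Section 3, and let $\varepsilon\in(0,1)$.*

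(a) *The system $F(c)=\mathbf 1$ has a unique positive solution $c^*$, and $1\le c_i^*\le1/(1-\alpha)$. The value function is $v=v_{c^*}$, and $\tau_{c^*}$ is optimal. We have $v(x,i)=S-x$ if and only if $x\le S/c_i^*$.*

(b) *After at most (11) rounds the bisection returns $c$ with $\|c-c^*\|_\infty\le\varepsilon$. The rule $\tau_c$ earns at least $v(x,i)-\varepsilon S$ from every state.*

(c) *In a rational lattice model, the critical prices and the value at a given rational $x$ can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* (a) Write $w=F(c)$. From $(x,i)$ we have $M_c\le c_ix$, with equality on $\{\zeta=1\}$. Hence $(1-\alpha)c_i\le w_i\le c_i$. The map $c\mapsto(c_i/F_i(c))_i$ is continuous by bounded convergence, and it sends $[1,1/(1-\alpha)]^d$ into itself. A fixed point $c^*$ satisfies $F(c^*)=\mathbf 1$.

Dropping the term $n=0$ from the minimum shows that $v_c\ge Qv_c$, with equality if $c_ix>S$. Also
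$$v_c(x,i)=S-w_ix+\mathbb E_{x,i}(M_c-S)_+,$$
and the last term vanishes exactly when $c_ix\le S$. As in Lemma 4.1, the strong Markov property gives
$$v_c(x,i)=\mathbb E_{x,i}[S-w_{J_{\tau_c}}X_{\tau_c};\ \tau_c<\zeta].$$
So $v_c$ is the value function of $(S-w_ix)_+$, and $\tau_c$ attains it. Taking $c=c^*$ proves (a), apart from uniqueness.

With a minimum in place of a maximum, inequality (7) is reversed, and equality still holds at $T_c$. Therefore (10) now holds for $\tau=T_{c^*}$, and its reverse holds for $\tau=T_c$. The two calculations in Lemma 4.4 use nothing else about these stopping times. Thus (9) holds for the put, and uniqueness follows.

(b) Lemma 4.5 uses only (6), (9) and $\theta\le\mathbf 1$, so it applies unchanged. Since $c,c^*\ge\mathbf 1$, the stock price is at most $S$ at both $\tau_c$ and $\tau_{c^*}$. The proof of Theorem 4.2(a) then applies with this bound in place of (3).

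(c) We need the analogue of Lemma 4.6. Take $D_t=\{(\varphi^j,k):j\le t_k\}$ and replace the ceilings in that proof by floors. The function $u^0$ is computed as before.

Let $\bar t=\max_kt_k$ and $\psi_j=\min(\varphi^{j-\bar t},1)$. Then $\psi_j=\psi_{j+1}/\varphi$ for $j<\bar t$, and $\psi_j=1$ otherwise. Put
$$u^k(j,l)=\varphi^{-\bar t-1}\,\mathbb E_{\varphi^j,l}[X_\tau;\ \tau<\zeta,\ J_\tau=k]\in[0,1].$$
Off $D_t$ this function satisfies the same equation as $u^0$. On $D_t$ it equals $1_{\{l=k\}}\psi_j/\varphi$. Adjoining $\psi$ as an extra coordinate gives a system covered by Lemma A.1, with row sums at most $\max(\alpha,1/\varphi)$. For the thresholds used in Lemma 4.6, the logarithm of $\varphi^{\bar t+1}$ is polynomially bounded.

The equality case of (7) gives $H(T_c)w\le\alpha w$, because $\kappa_ic_i\ge(1-\alpha)w_i$. So (8) holds, with
$$\|(I-H(T_c))^{-1}\|_\infty\le\frac{\max_kc_k}{(1-\alpha)^2\min_kc_k}.$$
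Finally, multiplying each $c_k$ by a factor in $[e^{-\gamma},e^\gamma]$ changes each $F_i$ by at most such a factor, and changes $v_c$ by at most $S\gamma$. This replaces (4). The proofs of Lemma 4.6 and Theorem 4.2(b) now go through. □

### 6.2 The Regime-Switching Black–Scholes Model

The running time above is polynomial in the logarithm of the inverse lattice spacing. We can therefore afford an exponentially fine lattice, and this gives a result for the continuous-time problem of [11, 13].

Let $J$ be a continuous-time chain on $d$ states with generator $G$, independent of a Brownian motion $W$. Let $Y_0=0$ and $dY_t=a_{J_t}dt+\sigma_{J_t}dW_t$. With interest rates $\beta_i$, the value of the perpetual put is
$$V(x,i)=\sup_\tau\mathbb E_i\Big[e^{-\int_0^\tau\beta_{J_t}dt}\,(S-xe^{Y_\tau})_+;\ \tau<\infty\Big].$$

**Corollary 6.1.** *Suppose that $G,a,\sigma,\beta,x,S$ are rational, and that $\sigma_i>0$ and $\beta_i>0$ for all $i$. Then $V(x,i)$ can be computed within $\varepsilon$ in time polynomial in the length of these data and $\log(1/\varepsilon)$.*

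*Proof.* Let $\varphi=1+2^{-N}$ and $\Delta=\log\varphi$. Each smallness condition on $\Delta$ below is met by a polynomially large $N$. Put $s_0=0$ and
$$s_{n+1}=\inf\{t>s_n:|Y_t-Y_{s_n}|=\Delta\}.$$

Require $4\Delta\max_i|a_i|\le\sigma_{\min}^2$. Between these epochs, $(Y_t-Y_{s_n})^2$ then has drift in $[\sigma_{\min}^2/2,\,3\sigma_{\max}^2/2]$. From any finite stopping time, the expected wait for the next epoch is thus at most $2\Delta^2/\sigma_{\min}^2$, and $Y$ moves by at most $2\Delta$ meanwhile. The pay-off is bounded by $S$ and is $S$-Lipschitz in $Y$. So allowing exercise only at the epochs costs at most
$$S\big(2\Delta+2\beta_{\max}\Delta^2/\sigma_{\min}^2\big).$$
We require this to be at most $\varepsilon/3$.

The restricted problem is the lattice put with
$$Q_{ik}(\{\varphi^{\pm1}\})=\mathbb E_i\Big[e^{-\int_0^{s_1}\beta_{J_t}dt};\ Y_{s_1}=\pm\Delta,\ J_{s_1}=k\Big].$$
Observing the path between epochs does not change its value, since the supermartingale argument of Theorem 2.1 still applies. For $t_0=\Delta^2/(3\sigma_{\max}^2)$, the upper bound on the drift gives $\mathbb P_i(s_1\le t_0)\le1/2$. Hence $1-\alpha\ge(1-e^{-\beta_{\min}t_0})/2$, and $\log(1/(1-\alpha))$ is polynomially bounded.

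By Itô's formula, the two matrices $Q(\{\varphi^{\pm1}\})$ equal $U(0)$, where $U$ solves
$$\tfrac12\operatorname{diag}(\sigma^2)U''+\Delta\operatorname{diag}(a)U'+\Delta^2(G-\operatorname{diag}(\beta))U=0$$
on $[-1,1]$, with $U(\pm1)=I$ and $U(\mp1)=0$. Solve for $U''$ and integrate twice using the boundary values. For small $\Delta$ the resulting map is a contraction in $C^1$ with ratio at most $1/2$. Start from the linear function with the given boundary values. The iterates are polynomials in the position and in $\Delta$, whose degrees and rational coefficient lengths grow polynomially, and each iteration gains a binary digit.

In polynomial time we therefore obtain a rational kernel $0\le\tilde Q\le Q$ whose row sums differ from those of $Q$ by at most $(1-\alpha)\varepsilon/(3S)$. The value function is the fixed point of $u\mapsto\max(f,Qu)$, which is an $\alpha$-contraction on functions with $0\le u\le S$. Replacing $Q$ by $\tilde Q$ thus changes it by at most $\varepsilon/3$. Apply Theorem 6.1(c) to $\tilde Q$ with accuracy $\varepsilon/3$. □

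## 7 Conclusions

Under strict discounting, the perpetual put in a model with $d$ regimes is determined by $d$ numbers, and so is the perpetual call when $\rho<1$. Although these numbers are coupled, bisection finds them in a number of rounds that is linear in $d$ and has a bound independent of the return distributions. For general distributions, the cost of a round is that of the first-passage problems in (8). For rational lattice models the whole computation takes polynomial time. It determines each critical lattice level exactly unless the critical price lies within the chosen tolerance of a lattice point. We make no claim about the cost of deciding such near ties.

## References

[1] P. C. Allaart. Optimal stopping rules for American and Russian options in a correlated random walk model. *Stochastic Models*, 26:594–616, 2010.

[2] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 32:1030–1067, 2004.

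[3] P. Bank and H. Föllmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. In *Paris-Princeton Lectures on Mathematical Finance 2002*. Springer, 2003.

[4] D. Bini and B. Meini. On the solution of a nonlinear matrix equation arising in queueing problems. *SIAM Journal on Matrix Analysis and Applications*, 17:906–926, 1996.

[5] S. Boyarchenko and S. Levendorskii. Exit problems in regime-switching models. *Journal of Mathematical Economics*, 44:180–206, 2008.

[6] R. P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23:242–251, 1976.

[7] S. Christensen and A. Irle. A general method for finding the optimal threshold in discrete time. arXiv:1710.08250.

[8] S. Christensen, P. Salminen, and B. Q. Ta. Optimal stopping of strong Markov processes. *Stochastic Processes and their Applications*, 123:1138–1159, 2013.

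[9] D. Darling, T. Liggett, and H. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics*, 43:1363–1368, 1972.

[10] M. Egami and R. Kevkhishvili. A direct solution method for pricing options in regime-switching models. arXiv:1711.08883.

[11] X. Guo and Q. Zhang. Closed-form solutions for perpetual American put options with regime switching. *SIAM Journal on Applied Mathematics*, 64:2034–2049, 2004.

[12] Z. Jiang and M. R. Pistorius. On perpetual American put valuation and first-passage in a regime-switching model with jumps. *Finance and Stochastics*, 12:331–355, 2008.

[13] A. Jobert and L. C. G. Rogers. Option pricing with Markov-modulated dynamics. *SIAM Journal on Control and Optimization*, 44:2063–2078, 2006.

[14] G. Latouche and V. Ramaswami. A logarithmic reduction algorithm for quasi-birth-death processes. *Journal of Applied Probability*, 30:650–674, 1993.

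[15] Y.-S. Lin and Y.-C. Yao. One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339.

[16] E. Mordecki. Optimal stopping and perpetual options for Lévy processes. *Finance and Stochastics*, 6:473–493, 2002.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] R. J. Vanderbei and M. Ç. Pınar. Pricing American perpetual warrants by linear programming. *SIAM Review*, 51:767–782, 2009.

[19] R. J. Vanderbei, M. Ç. Pınar, and E. B. Bozkaya. Discrete-time pricing and optimal exercise of American perpetual warrants in the geometric random walk model. *Applied Mathematics and Optimization*, 67:97–122, 2013.

## A Solution of second order difference equations with piecewise constant coefficients

Consider the system
$$u_j=L_ju_{j-1}+C_ju_j+R_ju_{j+1}+g_j,\qquad j\in\mathbb Z,\quad u_j\in\mathbb R^\nu.\tag{13}$$
The data are nonnegative and rational, and the row sums of $L_j+C_j+R_j$ are at most $1-\gamma$ for a given $\gamma>0$. Call $j$ a *change point* if the data at $j$ and $j+1$ differ. We assume that the set $P$ of change points is finite. The input lists these points in binary, together with the data on each interval that they determine. By contraction, (13) has a unique bounded solution, and this solution is nonnegative.

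**Lemma A.1.** *Suppose that all entries of the bounded solution are at most one. For a given $j$, the vector $u_j$ can be computed within $2^{-n}$ in time polynomial in $n$, $\log(1/\gamma)$ and the input length.*

*Proof.* After a shift we may assume that the required level is $0$. Put $K_j=(I-C_j)^{-1}$. Eliminating the odd levels gives a system of the form (13) on the even levels, with data
$$L_j'=L_jK_{j-1}L_{j-1},\qquad R_j'=R_jK_{j+1}R_{j+1},$$
$$C_j'=C_j+L_jK_{j-1}R_{j-1}+R_jK_{j+1}L_{j+1},$$
$$g_j'=g_j+L_jK_{j-1}g_{j-1}+R_jK_{j+1}g_{j+1}.$$
Since $K_j(L_j+R_j)\mathbf 1\le\mathbf 1$, the row sums remain at most $1-\gamma$. Rename level $2j$ as $j$, and round all the new data down to multiples of $2^{-B}$. Perform $N$ such reductions, and return $(I-C_0)^{-1}g_0$ computed from the final data.

We first bound the work. If $j$ is a change point after a reduction, then one of $2j-1,\dots,2j+2$ was a change point before it. By induction, after $t$ reductions every change point lies within distance $3$ of $2^{-t}P$. There are thus never more than $7|P|$ change points. Each reduction needs $O(|P|+1)$ matrix operations on numbers of polynomial length.

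We next bound the error. Rounding down lowers the solution, so its entries stay in $[0,1]$. Subtracting the rounded system from the unrounded one shows that each rounding changes the solution by at most $(3\nu+1)2^{-B}/\gamma$.

Regard the original blocks as the transition probabilities of a killed chain. Without rounding, a row sum of the final $L_0+R_0$ is the probability that the chain, started at level $0$, next visits $2^N\mathbb Z$ at one of the levels $\pm2^N$. This takes at least $2^N$ steps, so the row sum is at most $(1-\gamma)^{2^N}$. The reduction formulas are monotone in all entries, so the bound also holds with rounding.

Discarding $L_0$ and $R_0$ at the end therefore costs at most $(1-\gamma)^{2^N}/\gamma$. The total error is at most
$$\frac{N(3\nu+1)2^{-B}+(1-\gamma)^{2^N}}{\gamma}.$$
Take the least $N\ge1$ with $2^N\gamma\ge n+1+\log_2(1/\gamma)$, and take $B=\lceil n+1+\log_2(N(3\nu+1)/\gamma)\rceil$. Both are polynomially bounded, and the error is at most $2^{-n}$. □
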